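# THE NUMBER OF EVALUATIONS NEEDED TO GENERATE A RANDOM VARIATE WITH A CONVEX CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye (1986) showed how to generate a random variate exactly from finitely many values of its characteristic function, when that function is convex on the positive half-line, obeys known power bounds at zero and infinity, and has a known integral. The probability that his method needs more than $n$ values is $O(\log n/n)$. We show that the best possible bound, uniformly over such a class, is $\exp(-\exp(\Theta(n^2)))$. The upper bound holds for every class. The lower bound holds whenever some member satisfies the two power bounds with room to spare. For these classes no exact generator has bounded running time, and order $\sqrt{\log\log(1/\delta)}$ values are necessary and sufficient, in the worst case, to reach total variation error $\delta$ as $\delta\downarrow0$.

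**Key words.** random variate generation, characteristic functions, convexity, Polya's criterion, lower bounds, acceptance-complement method, signed measures

**AMS subject classification.** Primary 65C10; secondary 68Q17

## 1. Introduction

A subprogram returns the value of a characteristic function $\phi$ at any point of our choice. How often must we call it to obtain one random variate with that characteristic function? We work with exact real arithmetic and a source of independent uniform random variables, and write $N$ for the number of calls. In the upper bound, elementary operations and functions take unit time. In the lower bound only the calls are counted, and the algorithm may be any randomized, adaptive, Borel measurable rule.

For $\theta=(A,B,C,\alpha,\beta)$ with $\alpha,\beta\in(0,1]$, Devroye (1986) introduced the class $M_\theta$ of real characteristic functions that are convex on $[0,\infty)$ and satisfy

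$$\sup_{t>0}t^{1+\alpha}\phi(t)\le A,\qquad \sup_{t>0}\frac{1-\phi(t)}{t^\beta}\le B,\tag{1.1}$$

$$\frac1\pi\int_0^\infty\phi(t)\,dt=C.\tag{1.2}$$

The parameters are known to the algorithm. His generator for $M_\theta$ has $P(N>n)=O(\log n/n)$, and typically $E(N)=\infty$ (his Lemma 8.6 and Remark 8.2).

We know of no better published bound in this model. The rejection methods of Devroye (1981) and Barabesi and Pratelli (2015) need the density, and hence an inversion integral. The mixture method of Devroye (1984) needs a generator for a mixing law derived from $\phi$. For other kinds of subprogram more is known. Chewi et al. (2021) found the number of density evaluations needed for approximate sampling of strongly log-concave laws on the line, as a function of the condition number. Devroye (2026) showed that a log-concave density with known mode can be sampled exactly with a *bounded* number of evaluations. One may ask whether a bounded number suffices for $M_\theta$ too. It does not, although the margin is very small.

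Call $\theta$ *interior* if some member of $M_\theta$ makes both inequalities in (1.1) strict. Any nonempty class becomes interior when $A$ and $B$ are increased, however slightly.

**THEOREM 1.1.** *There are absolute constants $\gamma_1,\gamma_2>0$ with the following properties.*

(i) *For every $\theta$ there is an exact generator for $M_\theta$, with uniformly bounded expected time, such that*
$$\sup_{\phi\in M_\theta}P(N>n)\le\exp(-e^{\gamma_1n^2}),\qquad n\ge n_0(\theta).$$
*Neither the generator nor this $n_0$ depends on $C$.*

(ii) *Let $\theta$ be interior and $n\ge n_1(\theta)$. Every algorithm that makes at most $n$ evaluations has worst-case total variation error at least $\exp(-e^{\gamma_2n^2})$ over $M_\theta$. Consequently, every exact generator for $M_\theta$ has*
$$\sup_{\phi\in M_\theta}P(N>n)\ge\exp(-e^{\gamma_2n^2}).$$
*This remains true if each call also returns the one-sided derivatives of $\phi$.*

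Interrupting an exact generator after $n$ calls causes an error of at most $P(N>n)$. This gives the second statement in (ii) from the first. It also shows that, for fixed interior $\theta$, the least worst-case number of calls that guarantees error $\delta$ is $\Theta(\sqrt{\log\log(1/\delta)})$.

The generator is built in §§2–4. Its main task is to find sharp corners of $\phi$. With $m$ bisections one finds a range of scales on which $\phi$ resembles a perfect corner to about $m$ binary digits. In that range each secant step gains order $m$ digits of the corner's position, so $m$ steps gain order $m^2$ digits. This is the origin of the square.

The lower bound occupies §§5–8. We average the algorithm against a *signed* measure on its inputs, in the spirit of the dual witnesses of complexity theory (see Bun and Thaler (2022)). The main construction represents the values of a smooth function with bounded slope, on an arbitrarily fine grid, as a signed average of nearly convex polygons. To an algorithm that reads $K$ ordinates, the total weight of this average appears to be at most $e^{O(K^2)}$, whatever the grid. Section 9 treats sums.

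The letter $c$ denotes positive absolute constants, and $c_\theta$ constants depending on $\theta$. Both may change from line to line.

## 2. A representation for the density

In §§2–4 we use only convexity and (1.1), and $c_\theta$ does not depend on $C$. The second derivative of $\phi$ is a measure $\nu$ on $(0,\infty)$, and $\mu(dz)=z\,\nu(dz)$ is a probability measure. The classical mixture representation (see Devroye (1984)) gives $\phi$ and its density $f$ as

$$\phi(t)=\int\Big(1-\frac{|t|}z\Big)_+\mu(dz),\qquad f(x)=\int g(z,x)\,\nu(dz),\qquad g(z,x)=\frac{1-\cos zx}{\pi x^2}.$$

Here $\int g(z,x)\,dx=z$. From (1.1),

$$\mu(0,z]\le1-\phi(z)\le Bz^\beta,\qquad \mu[z,\infty)\le2\phi(z/2)\le 8A/z,\tag{2.1}$$

the last inequality holding for $z\ge1$.

For $0<a<z<b$, the *hat* $\Lambda$ equals $1$ at $z$, vanishes outside $(a,b)$, and is linear on $[a,z]$ and $[z,b]$. The integral $\int\Lambda\,d\nu$ is the difference between the slopes of two chords of $\phi$, so it costs three evaluations. Since $z\Lambda(t)\le t$,

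$$z\int\Lambda\,d\nu\le\mu(a,b)\le1.\tag{2.2}$$

The *nodes of level $k$* are $z_{ki}=(i/(2^k-i))^{2/\beta}$, $0<i<2^k$. Each level contains the preceding one. For $2\le i\le2^k-2$, let $\Lambda_{ki}$ be the hat on $z_{k,i-1},z_{ki},z_{k,i+1}$, and put

$$\nu_{ki}=\int\Lambda_{ki}\,d\nu,\qquad \mu_{ki}=z_{ki}\nu_{ki},\qquad \iota=\min(i,2^k-i).$$

The logarithms of consecutive nodes differ by at least $2^{-k}$. Nodes within three places of $z_{ki}$ are within distance $c_\theta z_{ki}/\iota$ of it. By (2.1) and (2.2),

$$\mu_{ki}\le c_\theta(\iota2^{-k})^2.\tag{2.3}$$

Let $g_{ki}(x)$ be the minimum of $g(\cdot,x)$ on the support of $\Lambda_{ki}$, and define

$$L_k(z,x)=\sum_ig_{ki}(x)\Lambda_{ki}(z),\qquad f_k=\sum_i\nu_{ki}g_{ki},\qquad e_{ki}(x)=g_{ki}(x)-L_{k-1}(z_{ki},x).$$

The functions $g_{ki}$ and $e_{ki}$ do not involve $\phi$ and can be computed in constant time.

**LEMMA 2.1.** *For $k_0\ge3$,*
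$$f=f_{k_0}+\sum_{k>k_0}\sum_i\nu_{ki}e_{ki}.$$
*With $z=z_{ki}$,*
$$0\le e_{ki}(x)\le H_{ki}(x):=c_\theta\frac{z^2}\iota\min\Big(1,\frac1{|zx|},\frac\iota{(zx)^2}\Big),$$
*and*
$$\nu_{ki}\int H_{ki}\le c_\theta\,k2^{-k}\sqrt{\mu_{ki}}.\tag{2.4}$$

*Proof.* A hat of level $k-1$ is a linear combination of hats of level $k$, so $L_k-L_{k-1}=\sum_ie_{ki}\Lambda_{ki}$. If a hat of level $k-1$ is positive at $z_{ki}$, its support contains that of $\Lambda_{ki}$. These hats sum to at most one, whence $e_{ki}\ge0$. Thus $L_k\uparrow g$, and integration against $\nu$ gives the series.

If $\iota\ge8$, the hats just mentioned sum to one at $z$. Then $e_{ki}(x)$ is at most the maximum of $|g(z,x)-g(z',x)|$ over $|z'-z|\le c_\theta z/\iota$. Now use
$$|\cos zx-\cos z'x|\le\min\big(|z^2-z'^2|x^2/2,\ |z-z'||x|,\ 2\big).$$
If $\iota<8$, use $e_{ki}\le g(z,\cdot)\le\min(z^2,x^{-2})$. Finally, $\int H_{ki}=2c_\theta(2+\log\iota)z/\iota$, and (2.3) gives (2.4). ∎

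## 3. Selecting a node

Fix a large $k$. Call $z_{ki}$ *heavy* if $\mu_{ki}\ge k^{-8}$. In view of (2.4), uniform guessing will find the other nodes often enough. Heavy nodes must be found more often, by a power of $k$.

Given $u$ and $w>0$, a *secant step* draws the secant lines of $\phi$ over $[u-3w,u-2w]$ and $[u+2w,u+3w]$, and returns the abscissa $u'$ of their intersection. Such steps are familiar from line search; see Orseau and Hutter (2023).

**LEMMA 3.1 (the secant step).** *Suppose that $|u-z|\le w$, $0<r<w<z/4$, $\sigma=\nu[z-r,z+r]>0$, and $\nu\{t:r<|t-z|\le4w\}\le2\varepsilon\sigma$. Then $|u'-z|\le r+8\varepsilon w$.*

*Proof.* The two intervals lie in $[z-4w,z-w]$ and $[z+w,z+4w]$, so the slopes differ by at least $\sigma$. At $z$, the left secant lies below $\phi$ and above the right tangent at $u-3w$. Its distance from $\phi(z)$ is therefore at most
$$\int_{(u-3w,z)}(z-t)\,\nu(dt)\le r\sigma+8\varepsilon w\sigma.$$
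The right secant also lies below $\phi(z)$ by at most this amount. Divide the difference of the two heights by the difference of the slopes. ∎

Put
$$m=\lceil3\sqrt{\log_2k}\,\rceil,\qquad \ell=\lfloor k2^{-m-2}\rfloor,\qquad j_s=\lceil k/4\rceil+s\ell\quad(0\le s\le2^m),$$
so that $k/4\le j_s\le k/2+1$. Define
$$D_j(u)=2^j\big(\phi(u+u2^{-j})-2\phi(u)+\phi(u-u2^{-j})\big).$$
This is $u$ times the $\nu$-integral of the symmetric hat of radius $u2^{-j}$ at $u$. It is nonincreasing in $j$ and at most one.

Let $z=z_{ki}$ be heavy. By (2.3), $|\log z|\le c_\theta\log k$, and the support of $\Lambda_{ki}$ is within $c_\theta k^42^{-k}z$ of $z$. For large $k$ it follows that $k^{-8}\le D_{j_s}(z)\le1$ for all $s$.

Halve the range $0\le s\le2^m$ a total of $m$ times. Each time keep the half across which $D_{j_s}(z)$ drops by the smaller factor, choosing the left half in a tie. This takes $3(m+2)$ evaluations and determines an index $j=j(z)$ with

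$$\frac{D_j(z)}{D_{j+\ell}(z)}\le k^{8/2^m}\le1+\varepsilon,\qquad \varepsilon=2m^22^{-m}.\tag{3.1}$$

The next algorithm returns an index $I$ and a weight $W$. FAIL means exit with $W=0$.

```
A1. Toss a fair coin.
    IF heads THEN
        Generate I uniformly on {2, ..., 2^k - 2}.
        IF z_{kI} is heavy THEN FAIL ELSE EXIT with W = 2(2^k - 3).
    ELSE
        Generate j uniformly on {j_s : 0 <= s < 2^m}, ξ uniformly on [-k, k].
        Set u <- exp(ξ), w <- u 2^(-j-4).
        [Screening.] IF D_j(u) < k^(-8)/4 THEN FAIL.
        DO 2m times:
            u <- secant step from (u, w)  (FAIL if the lines are parallel),
            w <- w 2^(-m/2).
        Let R be the number of i in {2, ..., 2^k - 2} with |z_{ki} - u| <= w.
        IF R = 0 THEN FAIL.
        Generate I uniformly among these indices, and set z <- z_{kI}.
        IF z is heavy AND |ξ - log z| <= 2^(-j-5) AND j(z) = j
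            THEN EXIT with W = k 2^(m+j+6) R ELSE FAIL.
```

The $R$ indices form an interval, whose ends are found by inverting the formula for $z_{ki}$.

**LEMMA 3.2.** *For all $k\ge c_\theta$:*

(a) *$E(W1_{\{I=i\}})=1$ for $2\le i\le2^k-2$.*

(b) *$W\sqrt{\mu_{kI}}\le2k^{-4}2^k$ whenever $W>0$.*

(c) *The screening is passed with probability at most $ck^82^{-k/4}$. In that event A1 makes at most $11m+12$ evaluations. Otherwise it makes three.*

*Proof.* Part (a) is clear for nodes that are not heavy. Let $z=z_{ki}$ be heavy, and consider the event that the coin shows tails, $j=j(z)$ and $|\xi-\log z|\le2^{-j-5}$. Its probability is $(k2^{m+j+6})^{-1}$. It suffices to show that on this event $i$ is one of the $R$ candidates.

Initially $z/2\le u\le2z$ and $|u-z|\le w$. The hat defining $D_j(u)$ is at least $1/2$ on the support of $\Lambda_{ki}$. Hence $D_j(u)\ge\mu_{ki}/4$, and the screening is passed.

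Let $r=z2^{-j-\ell}$ and $\sigma=\nu[z-r,z+r]\ge D_{j+\ell}(z)/z$. Comparing the two hats in (3.1) gives
$$\nu\{t:r<|t-z|\le z2^{-j-1}\}\le2(D_j(z)-D_{j+\ell}(z))/z\le2\varepsilon\sigma.$$
Throughout the loop, $4w\le z2^{-j-1}$. For large $k$ we have $8\varepsilon\le2^{-m/2-1}$ and $\ell\ge m^2+6$. The latter makes $r$ at most half the final value of $w$. By Lemma 3.1, the inequality $|u-z|\le w$ is preserved at every step. This proves (a).

Part (b) is immediate for heads. If $W>0$ after tails, the final interval contains $z$ and has logarithmic length at most $c2^{-j-m^2}$. Thus $R\le c2^{k-j-m^2}$. Since $2^{-m^2}\le k^{-9}$, we get $W\le ck^{-8}2^{m+k}\le k^{-4}2^k$.

For (c), (2.2) gives $D_j(e^\xi)\le\mu\{t:|te^{-\xi}-1|<2^{-j}\}$. The mean of the right side over $\xi$ is at most $c2^{-j}$, and Markov's inequality applies. The number of evaluations is at most $3+8m+3+3(m+2)$. ∎

## 4. The algorithm and its performance

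A rejection loop around A1 would introduce a geometric tail. We use instead the acceptance-complement principle of Kronmal and Peterson (1981), with a randomized acceptance test as in §4 of Devroye (1986). The level $k_0$ is a sufficiently large constant $c_\theta$, which we make no attempt to optimize.

```
A2. [Set-up.] Evaluate φ at the nodes of level k_0.
    Generate U uniformly on [0, 1], and set k <- ceiling(k_0/U).
    Obtain (I, W) from A1 at level k.
    IF W > 0 THEN
        Generate X with density h = H_{kI} / ∫H_{kI}.
        With probability k(k-1) W ν_{kI} e_{kI}(X) / (k_0 h(X)), EXIT with X.
    Generate X with density f_{k_0} / ∫f_{k_0}, and EXIT with X.
```

*Proof of Theorem* 1.1(i). Level $k>k_0$ is chosen with probability $k_0/(k(k-1))$. By (2.4) and Lemma 3.2(b), the acceptance probability is at most $c_\theta/(kk_0)\le1/2$. By Lemmas 3.2(a) and 2.1, the first exit contributes the subdensity
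$$\sum_{k>k_0}\sum_i\nu_{ki}e_{ki}=f-f_{k_0}.$$
The last line is therefore reached with probability $\int f_{k_0}\ge1/2$, and $X$ has density $f$.

The last line needs no further values of $\phi$. Choose $i$ with probability proportional to $\mu_{k_0i}$, draw $X$ with density $g(z_{k_0i},\cdot)/z_{k_0i}$, and accept it with probability $g_{k_0i}(X)/g(z_{k_0i},X)$. Repeat until acceptance. Since $\sum_iz_{k_0i}\Lambda_{k_0i}(t)\le t$, we have $\sum_i\mu_{k_0i}\le1$, so the mean number of rounds is at most two. The density $g(1,\cdot)$ is sampled by rejection from $\min(1,x^{-2})$, and $h$ by inversion. Together with Lemma 3.2(c), this bounds the expected time.

Finally, let $n$ be large in terms of $k_0$. If $N>n$, the screening was passed and $11m+12>n/2$. This forces $\log_2k>n^2/5000$. Hence
$$P(N>n)\le\sup\{ck^82^{-k/4}:k>2^{n^2/5000}\}\le\exp(-e^{\gamma_1n^2})$$
with $\gamma_1=10^{-4}$. ∎

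*Remark* 4.1. (*Functions without sharp corners.*) Suppose we also know constants $B',\gamma>0$ with $\mu[z,z+hz]\le B'h^\gamma$ for all $z,h>0$. The hat of a heavy node has relative width at most $c_\theta k^42^{-k}$, so (2.2) rules out heavy nodes for large $k$. After increasing $k_0$, we can let the tails branch of A1 fail at once, and $N$ is bounded. The lower bound must therefore use functions with corners or near-corners.

## 5. Signed distribution functions for polygons

A *configuration* is a list $V=(v_1,\dots,v_r)$ of points $v_i=(t_i,y_i)$ with $1/3<t_1<\dots<t_r<2/3$. We adjoin the *end points* $v_0=(0,0)$ and $v_{r+1}=(1,0)$, and join consecutive points to form a polygon. Its *gaps*, slopes and *bends* are
$$h_i=t_{i+1}-t_i,\quad s_i=\frac{y_{i+1}-y_i}{h_i}\quad(0\le i\le r),\qquad m_i=s_i-s_{i-1}\quad(0\le i\le r+1),$$
where $s_{-1}=-1$ and $s_{r+1}=1$. The bends sum to $2$. We call $V$ *convex* if all bends are nonnegative. In that case $|s_i|\le1$ and $-1/2\le y_i\le0$.

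Write $V-i$ for $V$ without $v_i$. Deleting $v_i$ divides $m_i$ between its two neighbors in nonnegative proportions. Put
$$w(V)=(h_0h_1\cdots h_r)^{-1},\qquad d_i=d_i(V)=\min(h_{i-1},h_i).$$
Since $w(V)/w(V-i)=1/h_{i-1}+1/h_i$,

$$w(V-i)\le d_iw(V)\le2w(V-i).\tag{5.1}$$

We identify subsets of $V$ with sets of indices. Each subset is a configuration with its own gaps and the same end points.

Fix a $C^\infty$ probability density $\kappa$ supported in $[-1/5,-1/10]$. For a $C^\infty$ function $\Gamma$ on $[0,1]$, we define a function $F$ on configurations. It will serve as the joint distribution function of the ordinates. By convention, $F$ is zero after deletion of an end point.

**LEMMA 5.1.** *There is a function $F$, linear in $\Gamma$ and $C^\infty$ on the configurations of each size, such that:*

(a) *$F(\emptyset)=0$, and $F(v)=-\Gamma(t)\kappa(y)$ for a single point $v=(t,y)$.*

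(b) *If $|V|=r\ge1$ and $m_i<4^{-r}$ for some $0\le i\le r+1$, then $F(V)=F(V-i)$.*

(c) *If $|\Gamma|,|\Gamma'|\le1$ and $V$ is convex, then*
$$\Big|\frac{\partial^rF(V)}{\partial y_1\cdots\partial y_r}\Big|\le e^{cr^2}w(V).$$

*Proof of parts* (a) *and* (b). For $T\subset V$ and $j\in T$, let $j^+$ be the next index in $T\cup\{r+1\}$. Set
$$b_T(V)=\prod_{j\in T}\frac{t_{j+1}-t_j}{t_{j^+}-t_j},$$
so that $b_V(V)=1$. We construct $F$ and an auxiliary function $\psi$ recursively, with

$$F(V)=\sum_{\emptyset\ne T\subset V}b_T(V)\psi(T).\tag{5.2}$$

For $r=1$, define $\psi=F$ by (a). On the support of $\kappa$ all three bends are at least $2/5$, so (b) holds.

Let $r\ge2$ and $\varepsilon=4^{-r}$. Let $F^0(V)$ be the sum (5.2) without the term $T=V$. On the open set where some bend $m_i$ is less than $2\varepsilon$, put $F^1(V)=F(V-i)$.

This does not depend on the choice of $i$. If also $m_j<2\varepsilon$ and $v_i$ is not an end point, the bend at $v_j$ in $V-i$ is less than $4\varepsilon=4^{-(r-1)}$. Thus $F(V-i)=F(V-i-j)$. The same equality holds by convention if $v_i$ is an end point, and we may interchange $i$ and $j$.

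Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[3/2,\infty)$. Define

$$\chi=1-\prod_{i=0}^{r+1}\eta(m_i/\varepsilon),\qquad \psi=\chi\,(F^1-F^0),\qquad F=F^0+\psi.\tag{5.3}$$

The support of $\chi$ lies in the domain of $F^1$, so $\psi$ extends smoothly by zero. If $m_i<\varepsilon$, then $\chi=1$, which gives (b). ∎

Let $\partial_I$ denote any product $\prod_{j\in I}\partial_j$ in which each $\partial_j$ is $\partial/\partial t_j$ or $\partial/\partial y_j$. Only the term $T=V$ in (5.2) depends on all the ordinates. Part (c) therefore follows from the next lemma with $I=V$ and $K=r$.

**LEMMA 5.2.** *Let $|\Gamma|,|\Gamma'|\le1$ and $\lambda=4^K$. For convex $V$ of size $1\le r\le K$ and all $I\subset V$,*

$$|\partial_I\psi(V)|\le a_r\lambda^{|I|}w(V)\prod_{j\in V\setminus I}d_j,\qquad\text{where } a_r\le c^{r^2}\lambda^r.\tag{5.4}$$

*Proof.* The case $r=1$ is clear. Let $r\ge2$, and let $a_s$, $s<r$, be the best constants for smaller sizes. Fix a convex $V$ and an index $i$ with $m_i<2\varepsilon$. If there is no such index, $\psi$ vanishes near $V$. We estimate the derivatives of $F^0-F^1$ in three steps.

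*Step* 1: *a single term.* Let $U$ be $V$ or, if $1\le i\le r$, $V-i$. For nonempty $T\subset U$ with $T\ne V$, put $u_T=b_T(U)\psi(T)$. Its formula remains smooth when neighboring points coincide, as long as the abscissae in $T$ stay distinct.

Consider any position of the points at which the abscissae are weakly increasing and $T$ is a convex configuration. Let $J\subset J^+\subset V$, where $J^+\setminus J\subset T$ and the abscissae in $J^+$ are distinct. We claim that

$$|\partial_Ju_T|\le c^ra_{|T|}\lambda^{|J|}\,w(J^+)\prod_{j\in J^+\setminus J}d_j(T).\tag{5.5}$$

Each factor of $b_T(U)$ lies in $[0,1]$ and belongs to one gap of $T$, say of length $H$. Its mixed derivatives in $s$ distinct variables are at most $2H^{-s}$ in absolute value. Also, $\partial_Ju_T=0$ unless each $j\in J\setminus T$ is the successor in $U$ of a point of $T$. We may thus assume that these $j$ lie in different gaps of $T$, of lengths $H_j$. Leibniz's rule and the induction hypothesis give
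$$|\partial_Ju_T|\le c^ra_{|T|}\lambda^{|J|}\,w(T)\prod_{j\in T\setminus J}d_j(T)\prod_{j\in J\setminus T}H_j^{-1}.$$

Move each $j\in J\setminus T$ to the midpoint of its gap and adjoin it to $T$. This multiplies $w(T)$ by $\prod(4/H_j)$. Then delete the points $j\in T\setminus J^+$ one at a time. Each is at horizontal distance at least $d_j(T)/2$ from all other points, so (5.1) yields
$$w(T)\prod_{j\in J\setminus T}H_j^{-1}\prod_{j\in T\setminus J^+}d_j(T)\le4^rw(\tilde J),$$
where $\tilde J$ is $J^+$ after the moves. A gap of $\tilde J$ that ends at a moved point $j$ contains half of the corresponding gap of $T$. Moving $j$ back lengthens it by at most that half. Hence each gap of $J^+$ is at most twice the corresponding gap of $\tilde J$, and $w(\tilde J)\le2^{r+1}w(J^+)$. This proves (5.5).

*Step* 2: *cancellation.* Order the gaps of $V$ by length, breaking ties by position. Let each of $v_1,\dots,v_r$ point to the neighbor across the smaller of its two gaps. This neighbor is never an end point, because the end gaps exceed $1/3$. Two points that point to each other form a *pair*. Pairs are disjoint, and following the pointers from any point leads to a pair. Both members of a pair $p$ have $d_j$ equal to the gap $h_p$ between them.

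In each pair we designate a *mover* and an *anchor*. If the pair contains $v_i$, the mover is $v_i$. Otherwise it is the member farther from $v_i$ in the list. Thus no neighbor of $v_i$ is a mover. We keep these designations fixed as $V$ varies in a small neighborhood.

For a set $Q$ of pairs, let $U-Q$ be $U$ without the movers of $Q$. Deleting movers other than $v_i$ does not change $m_i$. By Lemma 5.1(b),
$$F(V-Q)=F(V-Q-i)$$
whenever $Q$ is nonempty and does not delete $v_i$. Write $F^*=F^0$ at size $r$ and $F^*=F$ at smaller sizes, and put
$$\Sigma(U)=\sum_Q(-1)^{|Q|}F^*(U-Q).$$
The preceding identity shows that

$$F^0-F^1=\begin{cases}\Sigma(V),&\text{if $v_i$ is an end point or belongs to a pair},\\ \Sigma(V)-\Sigma(V-i),&\text{otherwise}.\end{cases}\tag{5.6}$$

Let $\sigma_p$ be the operator that substitutes the coordinates of the anchor of $p$ for those of its mover. Then
$$F^*(U-Q)=\sum_T\Big(\prod_{p\in Q}\sigma_p\Big)u_T,$$
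the sum being over nonempty $T\subset U$, $T\ne V$, that contain no pair of $Q$. Indeed, after substitution $b_T$ vanishes if $T$ contains the left member of a merged pair. The remaining terms are exactly those that define $F^*(U-Q)$. If $P_T$ denotes the set of pairs not contained in $T$, it follows that

$$\Sigma(U)=\sum_{\emptyset\ne T\subset U,\ T\ne V}\ \prod_{p\in P_T}(1-\sigma_p)\,u_T.\tag{5.7}$$

Note that $|P_T|\le r-|T|$.

*Step* 3: *differentiation.* Apply $\partial_I$ to one term of (5.7). Different pairs involve different variables. For $p\in P_T$ there are three possibilities.

* If $I$ misses $p$, write $1-\sigma_p$ as the integral of the mover's gradient along the segment joining the two points. This introduces one derivative, with total weight at most $2h_p$.
* If $I$ contains the mover, the term with $\sigma_p$ disappears.
* If $I$ contains only the anchor, the chain rule gives three terms, each with one derivative in the pair.

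The result is a combination of values of $\partial_Ju_T$, with total absolute weight at most
$$3^r\prod_{p\in P_T,\ p\cap I=\emptyset}h_p$$
and with $|J|\le|I|+r-|T|$. They are taken at positions where some movers have slid toward their anchors. All points remain on the original polygon, so $T$ remains convex. A pair contained in $T$ or in $J$ has not been displaced.

Form $J^+$ by adding to $J$ one point from each pair $p\subset T$ that misses $I$. Then $J^+$ agrees with $I$ outside the pairs. It contains both points of a pair if $I$ does, and exactly one otherwise. By (5.5), our term is bounded by

$$c^ra_{|T|}\lambda^{|I|+r-|T|}\ \sup w(J^+)\prod_{p\cap I=\emptyset}h_p,\tag{5.8}$$

the supremum being over the sets and positions that occur.

When a mover in $J^+$ slides, the gap of $J^+$ that shrinks loses at most $h_p$. It still contains the gap of $V$ beyond the anchor, whose length is at least $h_p$. Allowing for both ends, no gap shrinks by more than a factor $3$. At the cost of $3^{r+1}$ we may therefore evaluate $w(J^+)$ at the original positions.

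Since $J^+$ meets every pair, we can insert the remaining points of $V$ one at a time, each after the neighbor it points to. By (5.1), $w(J^+)\le w(V)\prod_{j\notin J^+}d_j$. Moreover,
$$\prod_{j\notin J^+}d_j\prod_{p\cap I=\emptyset}h_p=\prod_{j\notin I}d_j.$$
Summing (5.8) over the at most $2^{r+1}$ terms of (5.6), we obtain
$$|\partial_I(F^0-F^1)|\le c^r\max_{1\le s<r}(a_s\lambda^{r-s})\ \lambda^{|I|}w(V)\prod_{j\notin I}d_j.$$

It remains to multiply by $\chi$. At a convex configuration, a derivative of a slope in one endpoint is at most $1/h$ in absolute value, where $h$ is its gap. A mixed derivative in both endpoints is at most $2/h^2$. Each bend involves at most three points, each point affects at most three bends, and $1/\varepsilon\le\lambda$. Hence $|\partial_I\chi|\le c^r\lambda^{|I|}\prod_{j\in I}d_j^{-1}$. Leibniz's rule in (5.3) now gives
$$a_r\lambda^{-r}\le c^r\max_{1\le s<r}a_s\lambda^{-s},$$
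and (5.4) follows. ∎

## 6. From marginals to measures

For a set $S$ of $r$ abscissae, define $p_S=\partial^rF/\partial y_1\cdots\partial y_r$, a function of the ordinates. In particular, $p_\emptyset=0$.

**LEMMA 6.1.** *The function $p_S$ vanishes outside the convex configurations. Integrating out the ordinate at $t\in S$ gives $p_{S\setminus\{t\}}$. Also, $\int y\,p_{\{t\}}(y)\,dy=\Gamma(t)$.*

*Proof.* If a bend is negative, Lemma 5.1(b) shows that $F$ is locally zero or locally independent of one ordinate. This proves the first statement.

For large $y_i$ we have $m_i<0$, so $F(V)=F(V-i)$. If $y_i<-1$, successively delete points with negative bend, other than end points. This preserves $F$ and only lowers the polygon. We arrive at the graph of a convex function whose initial slope is below $-1$, so $m_0<0$ and $F(V)=0$. The second statement follows from these two facts. The third follows from Lemma 5.1(a) by integration by parts. ∎

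Now fix integers $q\ge K\ge2$ and the grid
$$t_j=\tfrac13+j\Delta\quad(1\le j\le q),\qquad \Delta=\frac1{3(q+1)}.$$
Let $\Omega\subset\mathbb R^q$ be the set of ordinate vectors of convex configurations on this grid. It is compact and convex. Let $\Omega'$ be the set of vectors within $\Delta^2/4$ of $\Omega$ in the maximum norm.

On a product space, consistent marginals are known to come from a signed measure (see Loubenets (2012) and Gladkov, Kolesnikov and Zimin (2022)). We need a version that keeps the support near $\Omega$. Below, $\|\cdot\|$ is the total variation norm of a signed measure.

**LEMMA 6.2.** *There is a signed measure $\rho_\Gamma$ on $\Omega'$, of total mass zero, whose marginal on every nonempty set $S$ of at most $K$ coordinates has density $p_S$. It satisfies $\|\rho_\Gamma\|\le q^{cK}\max_{1\le|S|\le K}\int|p_S|$.*

*Proof.* Put $\zeta=\Delta^2/(4(K+1))$. A *$T$-term* is a family of measures, indexed by $y\in\Omega$, of the form
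$$\bigotimes_{j\in T}(\delta_{a_j}-\delta_{b_j})\otimes\bigotimes_{j\notin T}\delta_{a_j},$$
together with a *guide* $g\in\Omega$. We require that $a_j,b_j,g_j$ be linear functions of the coordinates $y_{T\cup\{j\}}$, and that $a_j$ and $b_j$ lie within $|T|\zeta$ of $g_j$. The term is *final* if its measure depends only on $y_T$. The $S$-marginal of a $T$-term is zero unless $T\subset S$.

Let $|T|\le K$ and $n^*=\lceil2/\zeta\rceil$. We show that every $T$-term is the sum of one final $T$-term and at most $qn^*$ terms whose index sets have one more element. Let $g^*\in\Omega$ be the vector of grid values of the polygon through the points of $g$ indexed by $T$. It depends only on $y_T$ and agrees with $g$ on $T$. For $0\le s\le n^*$, set
$$g^s=g+\frac s{n^*}(g^*-g),\qquad a_j^s=a_j+\frac s{n^*}(g^*_j-a_j)\quad(j\notin T).$$
Pass from $a^s$ to $a^{s+1}$ one coordinate at a time, and telescope. Both $a^s_j$ and $a^{s+1}_j$ are within $(|T|+1)\zeta$ of $g^s_j$. A change in coordinate $j$ therefore produces a $(T\cup\{j\})$-term with guide $g^s$. The term left at the end is final.

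Start with the $\emptyset$-term $\delta_y$, with guide $y$, and apply this decomposition $K+1$ times. The terms with $K+1$ indices have zero marginals on all sets of at most $K$ coordinates. So $\delta_y$ has the same such marginals as a sum of at most $q^{cK}$ final terms $\tau(y_T)$, each of norm at most $2^K$.

Define $\rho_\Gamma$ as the sum of the integrals $\int\tau(y_T)p_T(y_T)\,dy_T$, where $T=\emptyset$ contributes zero. This makes sense because every convex configuration on $T$ extends to a member of $\Omega$. Only terms with $T\subset S$ contribute to the $S$-marginal. By Lemma 6.1, all of them may be integrated against $p_S$ instead. Their $S$-marginals sum to $\delta_{y_S}$, so the marginal of $\rho_\Gamma$ has density $p_S$. ∎

The norm bound in Lemma 6.2 grows with the grid. What an algorithm can see of $\rho_\Gamma$ does not.

**LEMMA 6.3 (adaptive reading).** *Let $\Gamma_1,\Gamma_2,\dots$ be finitely many smooth functions with $\sum_j|\Gamma_j|\le1$ and $\sum_j|\Gamma_j'|\le1$. Suppose that a deterministic algorithm reads at most $K$ coordinates of $y$, adaptively, and then returns numbers $G_1(y),G_2(y),\dots\in[-1,1]$. Then*
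$$\sum_j\Big|\int G_j\,d\rho_{\Gamma_j}\Big|\le e^{cK^2}.$$
*Moreover, $\|\rho_{\Gamma_j}\|\le q^{cK}e^{cK^2}$.*

*Proof.* Write $p_{S,j}$ for the density belonging to $\Gamma_j$. Apply Lemma 5.1(c) to $\sum_j\pm\Gamma_j$ for every choice of signs. By linearity,

$$\sum_j|p_{S,j}(y_S)|\le e^{cK^2}w(S),\qquad|S|\le K.\tag{6.1}$$

We may assume that exactly $K$ distinct coordinates are read. Consider a sequence of $s$ distinct indices, with underlying set $S$. Let $E\subset\mathbb R^S$ be the set of convex configurations on which the algorithm begins by reading this sequence. Let $Z_s$ be the sum of $w(S)\operatorname{vol}(E)$ over all such sequences, with $Z_0=1$.

Given $y_S$, the next abscissa is determined. Suppose it divides a gap into parts $h$ and $h'$. Its bend must lie in $[0,2]$, so its ordinate lies in an interval of length at most $2/(1/h+1/h')$. At the same time $w$ is multiplied by $1/h+1/h'$. Hence $Z_{s+1}\le2Z_s$.

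Split each integral according to the sequence read, and use Lemma 6.2 and (6.1). The total is at most $e^{cK^2}Z_K\le2^Ke^{cK^2}$. The same volume computation for a fixed sequence gives $\int|p_{S,j}|\le2^Ke^{cK^2}$, and the last assertion follows from Lemma 6.2. ∎

## 7. Keeping the integral fixed

Inserting a polygon into $\phi$ changes the integral (1.2), which the algorithm knows. If we restored it with a single bump, one evaluation of that bump would reveal a sum of all $q$ ordinates. We therefore spread the correction $z$ over $2n+1$ bumps, in such a way that the signed law of any $n$ of their heights is a polynomial in $z$.

Let $L=2n+1$, and let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for the points $0,1/n,\dots,1$.

**LEMMA 7.1.** *There are signed measures $\tau_z$ on $\mathbb R^L$, depending measurably on $z\in[-1,1]$, such that:*

(a) *$\tau_z$ has mass one, is invariant under permutations of the coordinates, and is concentrated on $\{b:\sum b_l=z,\ \max|b_l|\le3\}$.*

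(b) *$\|\tau_z\|\le e^{cn^2}$.*

(c) *$\tau_z$ and $\sum_i\ell_i(z)\tau_{i/n}$ have the same marginal on any $n$ coordinates.*

*Proof.* For $\xi\in\mathbb C^L$, put $P(x)=\prod_l(x-\xi_l)$ and
$$R(x)=\sum_{k=0}^{2n}(-1)^k\frac{P^{(k+1)}(x)P^{(2n+1-k)}(x)}{(k+1)(2n+1-k)},\qquad \Phi_z(\xi)=\frac{L+1}{2\,L!}\cdot\frac1{2\pi i}\oint e^{zx}\frac{R(x)}{P(x)}\,dx,$$
the contour enclosing all the $\xi_l$. The function $\Phi_z$ is entire and symmetric. At $\xi=0$,
$$R(x)=\frac{L!^2}{(L+1)!}\,x^{2n}\sum_{k=0}^{2n}(-1)^k\binom{2n+2}{k+1}=\frac{2\,L!}{L+1}\,x^{2n},$$
so $\Phi_z(0)=1$.

Suppose that $n+1$ entries of $\xi$ are zero and that the others are distinct and nonzero. For $\xi_l\ne0$ let $Q(x)=P(x)/(x-\xi_l)$, and consider the classical apolar invariant
$$\sum_{k=0}^{2n}(-1)^kQ^{(k)}(x)Q^{(2n-k)}(x).$$
Its derivative telescopes to zero because $Q$ has degree $2n$. It vanishes at $x=0$, where $Q$ has a zero of order $n+1$. At $x=\xi_l$ it equals $R(\xi_l)$, since $Q^{(k)}(\xi_l)=P^{(k+1)}(\xi_l)/(k+1)$. Thus $R(\xi_l)=0$.

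The only pole of $R/P$ is then at zero, with order at most $n+1$. So $\Phi_z(\xi)$ is a polynomial in $z$ of degree at most $n$. By continuity,

$$\Phi_z(\xi)=\sum_i\ell_i(z)\Phi_{i/n}(\xi)\quad\text{whenever $\xi$ has at most $n$ nonzero entries.}\tag{7.1}$$

The Genocchi–Hermite formula for divided differences (see de Boor (2005)) states that, for entire $h$,
$$\frac1{2\pi i}\oint\frac{h(x)}{P(x)}\,dx=\frac1{(2n)!}E\,h^{(2n)}(a\cdot\xi),$$
where $a$ is uniform on the probability simplex in $\mathbb R^L$. Now $R$ is a polynomial of degree $2n$ in the variables $x-\xi_l$, whose coefficients have absolute sum at most $L\cdot L!^2$. Each application of $z+d/dx$ multiplies this sum by at most $L$. Consequently,
$$\Phi_z(\xi)=E\big(e^{za\cdot\xi}R_{z,a}(\xi)\big),$$
where $R_{z,a}$ is a polynomial of degree at most $2n$ in the linear forms $(a-e_l)\cdot\xi$, with absolute coefficient sum at most $e^{cn^2}$. Here the $e_l$ are the unit vectors. Each $a-e_l$ lies in the hyperplane $H=\{\sum b_l=0\}$ and has $\ell_1$-norm at most $2$.

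Take a vector with $L$ independent coordinates, each the average of $L$ independent uniform $[-1,1]$ variables. Let $\gamma$ be the law of its orthogonal projection on $H$. It is supported in $[-2,2]^L$. Before projection, a partial derivative of order $s\le2n$ has norm at most $L^s$, because each differentiation can be placed on a different uniform factor. So a derivative of $\gamma$ of order $s$ in the directions $a-e_l$ has norm at most $(2L)^s$. Define
$$\tau_z=E\big(\delta_{za}*R_{z,a}(-\nabla)\gamma\big).$$
This measure has the required support and norm. Its Laplace transform $\int e^{\xi\cdot b}\,d\tau_z$ is $\Phi_z(\xi)$ times that of $\gamma$. This gives the mass and the symmetry, and (7.1) gives (c). ∎

## 8. The lower bound

*Proof of Theorem* 1.1(ii). Let $K=4n$ and $L=2n+1$. The grid size $q\ge\max(K,7)$ will be chosen at the end.

*The inputs.* Take a member of $M_\theta$ for which (1.1) is strict, and mix it with a small proportion of $\exp(-|t|/(\pi C))$. The result $\phi_1$ lies in $M_\theta$ and still satisfies (1.1) strictly. On $[1,3]$, its second derivative dominates a positive multiple of Lebesgue measure.

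For $y\in\Omega'$, let $Y_y$ be $t(1-t)$ plus the polygon through $(0,0)$, the points $(t_j,\,y_j-t_j(1-t_j))$, and $(1,0)$. Subtracting $t_j(1-t_j)$ adds at least $2\Delta$ to each bend at a grid point. Passing from $\Omega$ to $\Omega'$ removes at most $\Delta$. Thus $Y_y''\ge-2$ on $(0,1)$, as a measure.

Fix a smooth $\omega$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\omega_1,\dots,\omega_L$ be copies of a fixed smooth, compactly supported probability density, rescaled to the $L$ equal subintervals of $[2,3]$. For $\max|b_l|\le3$, define an even function by
$$\phi_{y,b}(t)=\phi_1(t)+a\Big((\omega Y_y)(t-1)+\sum_lb_l\omega_l(t)\Big),\qquad t\ge0.$$
The expression in parentheses is supported in $[1,3]$, is bounded by $cn$, and has second derivative at least $-cn^3$. Take $a=1/(c_\theta n^3)$ with $c_\theta$ large. Then $\phi_{y,b}$ is convex on $[0,\infty)$ and satisfies (1.1). It is a characteristic function by the criterion of Polya (1949). It belongs to $M_\theta$ when
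$$\sum_lb_l=z(y):=-\int\omega Y_y.$$
The function $z$ is affine, its coefficients have absolute sum at most $2$, and $|z|\le1$ on $\Omega'$.

For $1\le j<q$, choose a smooth $\Gamma_j$ that is zero to the left of $t_j$, equals $\Delta/2$ to the right of $t_{j+1}$, and has $0\le\Gamma_j'\le1$. These functions satisfy the hypothesis of Lemma 6.3. Set
$$\Pi_j(dy,db)=\rho_{\Gamma_j}(dy)\,\tau_{z(y)}(db).$$
Each $\Pi_j$ has mass zero and is concentrated on inputs in $M_\theta$. Also,

$$\sum_j\|\Pi_j\|\le q^{cn}e^{cn^2}.\tag{8.1}$$

*The averaged densities.* By Lemma 6.1, $\int y_i\,d\rho_{\Gamma_j}=\Gamma_j(t_i)$. By Lemma 7.1(a), $\int b_l\,d\tau_z=z/L$. Let $\tilde\Gamma_j$ be the polygon with ordinates $\Gamma_j(t_i)$. Then $\int\phi_{y,b}\,d\Pi_j=a\Psi_j$ on $[0,\infty)$, where
$$\Psi_j(t)=(\omega\tilde\Gamma_j)(t-1)-\frac1L\Big(\int\omega\tilde\Gamma_j\Big)\sum_l\omega_l(t).$$
The derivative of $\Psi_j$ is one half of the indicator of $[1+t_j,1+t_{j+1}]$, plus a remainder $r_j$ supported in $[1,3]$ with $|r_j|\le cn\Delta$. Let $u_j\in[1,2]$ be the midpoint of that interval, and let $f_{y,b}$ be the density belonging to $\phi_{y,b}$. Fourier inversion and integration by parts give
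$$\bar f_j(x):=\int f_{y,b}(x)\,d\Pi_j=-\frac a{\pi x}\Big(\frac{\sin(\Delta x/2)\sin(u_jx)}x+\int r_j(t)\sin(tx)\,dt\Big).$$

On $1\le x\le1/\Delta$ we have $\sin(\Delta x/2)\ge\Delta x/3$, and
$$\int_1^{1/\Delta}\frac{|\sin u_jx|}x\,dx\ge\int_1^{1/\Delta}\frac{\sin^2u_jx}x\,dx\ge\frac12\log\frac1\Delta-1.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the term involving $r_j$ contributes at most $can\Delta$ to the $L_1$ norm on this range. Since $(q-1)\Delta\ge1/4$,

$$\sum_j\int|\bar f_j|\ge a\Big(\frac{\log q}{80}-cn\Big).\tag{8.2}$$

*The averaged outputs.* Consider an algorithm with at most $n$ evaluations and total variation error at most $\delta$ on $M_\theta$. Extend its rules arbitrarily to other inputs, keeping the limit of $n$ evaluations. Fix its random seed, and call the output $X(y,b)$. One evaluation of $\phi_{y,b}$, including its one-sided derivatives, requires at most three coordinates of $y$ or one coordinate of $b$.

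Put $g_j=\operatorname{sign}\bar f_j$. For fixed $y$, split $g_j(X(y,b))$ according to the sequence of coordinates of $b$ that is read. This expresses it as a finite sum of bounded functions of at most $n$ coordinates each. By Lemma 7.1(c),
$$\int g_j(X)\,d\Pi_j=\sum_{i=0}^n\int\Big(\int\ell_i(z(y))\,g_j(X(y,b))\,\rho_{\Gamma_j}(dy)\Big)\tau_{i/n}(db).$$
Expand $\ell_i(z(y))$ into monomials in $y$. They have degree at most $n$, they are bounded by one on $\Omega'$, and their coefficients have absolute sum at most $(3n)^n$.

Fix $b$ and one monomial. Its products with all the $g_j(X)$ can be computed together by reading at most $3n+n=K$ coordinates of $y$. Apply Lemma 6.3, then Lemma 7.1(b), and average over the seed. We obtain

$$\sum_j\Big|\int E\,g_j(X)\,d\Pi_j\Big|\le e^{cn^2}.\tag{8.3}$$

*Conclusion.* For inputs in $M_\theta$, $|E\,g_j(X)-\int g_jf_{y,b}|\le2\delta$. Combining this with (8.1)–(8.3) gives, for an absolute constant $c_1$,
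$$\frac1{c_\theta n^3}\Big(\frac{\log q}{80}-cn\Big)\le e^{c_1n^2}\big(1+\delta q^{c_1n}\big).$$
Choose $q=\lceil\exp(e^{(c_1+1)n^2})\rceil$. For $n\ge n_1(\theta)$, the left side is at least $2e^{c_1n^2}$. Hence
$$\delta\ge q^{-c_1n}\ge\exp(-e^{(c_1+2)n^2}),$$
and we may take $\gamma_2=c_1+2$. ∎

*Remark* 8.1. (*Scope of the bound.*) The unfavorable $\phi$ may depend on the algorithm and on $n$. We have not determined the best constant in front of $n^2$.

## 9. Simulation of sums

Let $\phi\in M_\theta$ satisfy $1-\phi(t)\sim at^b$ as $t\downarrow0$, with $a>0$ and $0<b\le1$. Let $S_m$ be the sum of $m$ independent variates with characteristic function $\phi$. Devroye (1986, §9) showed that his $O(\log n/n)$ bound holds uniformly in $m$, given the constants of each $\phi^m$, including the exact value of $\int\phi^m$.

The characteristic function of $m^{-1/b}S_m$ is $\phi_m(t)=\phi^m(tm^{-1/b})$. It is convex on $[0,\infty)$, and each of its values costs one evaluation of $\phi$. We have $1-\phi_m(t)\le B't^b$ with $B'=\sup_{t>0}(1-\phi(t))/t^b<\infty$. Lemma 9.1 of that paper states that $\sup_{t>0}t^{1+\alpha}\phi^m(t)$ is asymptotic to a constant times $m^{-(1+\alpha)/b}$. Thus $t^{1+\alpha}\phi_m(t)\le A'$ for some $A'$ independent of $m$.

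Given $A'$, $B'$ and $b$, Algorithm A2 therefore generates $S_m$ exactly, in expected time bounded in $m$, and
$$\sup_mP(N>n)\le\exp(-e^{\gamma_1n^2})$$
for all large $n$. No integral of $\phi^m$ is required.
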